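# THE LOGARITHMIC BARRIER ALGORITHM ON RIEMANNIAN MANIFOLDS: A PROOF ALONG ONE GEODESIC

Claude

*Autonomous unpublished manuscript*

**Introduction.** The main result of Udrişte [9, Theorems 3.1 and 3.3] bounds the numbers of outer and inner iterations of the logarithmic barrier algorithm. It concerns convex programs on a complete Riemannian manifold whose barrier function is self-concordant and has positive definite Hessian. We deduce both bounds, the second with smaller constants, from one inequality for functions of a real variable.

§**1** fixes the hypotheses and the algorithm, and proves the standard estimate for one Newton step.

§**2** proves the inequality, by cutting a single geodesic at a prescribed point and using tangent lines on the two pieces.

§**3** reads off the iteration bounds. It closes with the short-step theorem [9, Theorem 3.5], under the same hypotheses.

The proof in [9] follows den Hertog [3]. It starts from the quadratic convergence of the Newton method and sums two series along an infinite Newton sequence to reach an exact center. It then uses duality, monotonicity and differentiation along the central path. Hirai, Nieuwboer and Walter [4] pointed out that the first step is delicate on a manifold, because the third covariant derivative is not symmetric. They prove quadratic convergence, and analyze a short-step method, under a stronger notion of self-concordance. The shortest Euclidean long-step analyses known to me also pass through exact centers: Boyd and Vandenberghe [1, §11.5] assume exact centering and use duality, while Renegar [8, §2.4] compares the iterate with two successive centers.

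The present proof needs neither quadratic convergence nor a dual program. It does not use exact centers, or even their existence. The accuracy of the output, which usually has its own lemma, is the endpoint case of the inequality that counts the inner iterations. Self-concordance is required only along geodesics. Classical ingredients are credited where they occur, and no result of the cited works is used without proof.

**1. Newton steps along geodesics.** Let $(M,g)$ be a complete connected Riemannian manifold, so that any two points are joined by a geodesic. Given continuous functions $f_0,\dots,f_m$ on $M$, with $m\ge1$, consider the program

$$\max f_0(x)\quad\text{subject to}\quad f_\alpha(x)\le0,\quad \alpha=1,\dots,m. \tag{P}$$

Let $F$ be its feasible set, $z_*=\sup_F f_0$ its value, and $F^0$ the open set where all the constraints are strict. For $x\in F^0$ and $\mu>0$ put

$$b(x)=-\sum_{\alpha=1}^m\ln(-f_\alpha(x)),\qquad \phi(x,\mu)=-\frac{f_0(x)}{\mu}+b(x),\qquad H=\operatorname{Hess}\phi .$$

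We assume throughout that:

1) $F^0$ is nonempty, dense in $F$, and totally convex, i.e., it contains every geodesic segment whose ends it contains;

2) $-f_0,f_1,\dots,f_m$ are $C^2$ and convex on $F^0$;

3) for every $\mu>0$ the function $\phi(\cdot,\mu)$ is $C^3$, has $H>0$, and is *$k$-self-concordant along geodesics* for a fixed $k\ge1$:

$$|\nabla^3\phi(X,X,X)|\le 2k\,H(X,X)^{3/2}\quad\text{for all tangent vectors }X.$$

This is the setting of [9], with the weaker of the two notions of self-concordance distinguished in [4], so our results hold under either notion. Density and total convexity are automatic when $F^0\neq\emptyset$ and the constraints are convex on $M$. The condition $H>0$, also used throughout [9], is needed to define the Newton vector. We do not need $F^0$ to be bounded.

The *Newton vector* is $N=N(x,\mu)=-H^{-1}d\phi$. We write $\lambda=\lambda(x,\mu)=\|N\|_H$ and call $x$ *$\mu$-centered* if $\lambda(x,\mu)\le\frac1{3k}$. By 2),

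$$H=-\frac{\operatorname{Hess}f_0}{\mu}+\sum_{\alpha=1}^m\left(\frac{\operatorname{Hess}f_\alpha}{-f_\alpha}+\frac{df_\alpha\otimes df_\alpha}{f_\alpha^2}\right)\ge\sum_{\alpha=1}^m\frac{df_\alpha\otimes df_\alpha}{f_\alpha^2}.$$

Since $d\phi(X)=-H(N,X)$ and $db=\sum df_\alpha/(-f_\alpha)$, the Cauchy–Schwarz inequality gives

$$|d\phi(X)|\le\lambda\|X\|_H,\qquad |db(X)|\le\sqrt m\,\|X\|_H. \tag{1}$$

For fixed $\mu$, a geodesic $\gamma(t)=\exp_x(tX)$, $t\ge0$, is called *normalized* if $x\in F^0$ and $\|X\|_H=1$. We abbreviate $\phi(\gamma(t),\mu)$ to $\phi(t)$, and likewise for other functions. Thus $\phi''(0)=1$. We also put $\omega(u)=u-\ln(1+u)$, which is increasing for $u\ge0$.

The next two lemmas go back to Nesterov and Nemirovskii [7]; for manifolds see [5] and [4, §3].

**1.1. Lemma.** *A normalized geodesic lies in $F^0$ for $0\le t<1/k$, and*

$$\phi'(t)\le\phi'(0)+\frac{t}{1-kt}\quad\text{for }0\le t<1/k, \tag{2}$$

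$$\phi'(t)\ge\phi'(0)+\frac{t}{1+kt}\quad\text{as long as }\gamma\text{ stays in }F^0. \tag{3}$$

**Proof.** While $\gamma$ stays in $F^0$, hypothesis 3) says that the derivative of $(\phi'')^{-1/2}$ has absolute value at most $k$. Hence $1-kt\le\phi''(t)^{-1/2}\le1+kt$, and integration gives (2) and (3) up to the first exit from $F^0$. At an exit point some constraint vanishes, so $\phi(t)\to+\infty$. By (2), this cannot happen before $t=1/k$. ∎

**1.2. Lemma.** *If $x\in F^0$, $t\ge0$ and $tk\lambda<1$, then $\exp_x(tN)\in F^0$ and*

$$\phi(x,\mu)-\phi(\exp_x(tN),\mu)\ge t\lambda^2-k^{-2}\omega(-tk\lambda).$$

*For the damped step $t=1/(1+k\lambda)$, the right-hand side equals $k^{-2}\omega(k\lambda)$.*

**Proof.** We may suppose $\lambda>0$. The geodesic with $X=N/\lambda$ is normalized and has $\phi'(0)=-\lambda$. Integrate (2) over $[0,t\lambda]$. The last assertion follows by substitution. ∎

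**1.3. Logarithmic barrier algorithm (LBA)** [3], [9]. *The data are $\epsilon>0$, $\theta\in(0,1)$, $\mu=\mu_0>\frac{\epsilon}{4m}$, and a $\mu_0$-centered point $x$.*

*1) Replace $\mu$ by $(1-\theta)\mu$. This begins an outer iteration.*

*2) While $\lambda(x,\mu)\ge\frac1{3k}$, replace $x$ by $\exp_x(tN)$. Each replacement is an inner iteration.*

*3) Stop if $\mu\le\frac{\epsilon}{4m}$. Otherwise return to 1).*

Here $t$ is the damped step, or any step leading to a point of $F^0$ where $\phi$ is at least as small. In particular, exact line search is allowed.

**2. An inequality near the central path.** For $\mu>0$ and $0\le\theta\le1$, consider the convex function

$$\psi=\phi(\cdot,\mu)-\theta b=-\frac{f_0}{\mu}+(1-\theta)b.$$

For $\theta<1$ it equals $(1-\theta)\,\phi(\cdot,(1-\theta)\mu)$, a multiple of the next barrier function. For $\theta=1$ it equals $-f_0/\mu$. One estimate for $\psi$ therefore controls both the work and the accuracy.

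**2.1. Theorem.** *If $x$ is $\mu$-centered and $0\le\theta\le1$, then for every $y\in F^0$,*

$$\psi(x)-\psi(y)\le\frac1{6k^2}+\frac{\theta\sqrt m}{2k}+\theta^2m.$$

**Proof.** Join $x=\gamma(0)$ to $y=\gamma(T)$ by a normalized geodesic, which lies in $F^0$ by total convexity. Cut it at $s=\min\{T,\frac1{2k}\}$. On the first piece, the convexity of $\psi$ and (1) give

$$\psi(0)-\psi(s)\le-s\,\psi'(0)\le\frac1{2k}\left(\frac1{3k}+\theta\sqrt m\right).$$

It remains to prove $\psi(s)-\psi(T)\le\theta^2m$, and we may suppose $s=\frac1{2k}<T$. By (1) and (3),

$$\phi'(s)\ge-\frac1{3k}+\frac{s}{1+ks}=0,\qquad\text{that is,}\qquad \frac{f_0'(s)}{\mu}\le\sum_{\alpha=1}^m\frac{f_\alpha'(s)}{-f_\alpha(s)}.$$

Put $r_\alpha=\sqrt{f_\alpha(T)/f_\alpha(s)}$. The convex functions $-f_0$ and $f_\alpha$ lie above their tangent lines at $s$, so

$$\frac{f_0(T)-f_0(s)}{\mu}\le\frac{(T-s)f_0'(s)}{\mu}\le\sum_{\alpha=1}^m\frac{(T-s)f_\alpha'(s)}{-f_\alpha(s)}\le\sum_{\alpha=1}^m(1-r_\alpha^2).$$

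Moreover $b(s)-b(T)=2\sum\ln r_\alpha\le2\sum(r_\alpha-1)$. Therefore

$$\psi(s)-\psi(T)\le\sum_{\alpha=1}^m\left(1-r_\alpha^2+2(1-\theta)(r_\alpha-1)\right)=\sum_{\alpha=1}^m\left(\theta^2-(r_\alpha-1+\theta)^2\right)\le\theta^2m.\qquad∎$$

**Remark.** Splitting such an estimate at the exact center is standard [6, §4.2], [8, §2.4], and $\frac1{2k}$ is the classical bound for the distance to that center. The computation on the second piece adapts the one made at an exact center in [1, §11.5]. The simplification comes from noticing that this computation does not need the equation $d\phi=0$. It needs only $\phi'\ge0$ in the direction of $y$, and this holds at $t=\frac1{2k}$ on every normalized geodesic from $x$. A related device, the center of a barrier restricted to a geodesic, is used in [2] to bound barrier parameters from below.

**3. Counting the iterations of the logarithmic barrier algorithm.** Hypotheses 1)–3) of §1 remain in force. Put $L=\ln\frac{4m\mu_0}{\epsilon}>0$.

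**3.1. Theorem.** *The LBA performs at most $\lceil L/\theta\rceil$ outer iterations, and the point $x$ at which it stops satisfies $z_*-f_0(x)\le\epsilon$.*

**Proof.** After $j$ outer iterations we have $\mu=(1-\theta)^j\mu_0\le e^{-j\theta}\mu_0$, which is at most $\frac\epsilon{4m}$ once $j\ge L/\theta$. The final point is $\mu$-centered, so the case $\theta=1$ of Theorem 2.1 gives

$$f_0(y)-f_0(x)\le\mu\left(\frac16+\frac{\sqrt m}2+m\right)\le\frac53\,m\mu\le\epsilon$$

for all $y\in F^0$. By density and continuity, the same holds for all $y\in F$. ∎

**3.2. Theorem.** *The number of inner iterations in any one outer iteration is at most*

$$n_0=\frac{22\,\theta}{1-\theta}\left(\theta k^2m+\frac23k\sqrt m\right)+\frac{11}3.$$

**Proof.** The outer iteration starts at a $\mu$-centered point $x$ and works with $\mu_+=(1-\theta)\mu$. By Lemma 1.2, each inner iteration lowers $\phi(\cdot,\mu_+)$ by at least $k^{-2}\omega(\frac13)$, and $\omega(\frac13)=0.0456\ldots>\frac1{22}$. If $y$ is the point reached after $n$ inner iterations, Theorem 2.1 yields

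$$\frac{n}{22k^2}\le\phi(x,\mu_+)-\phi(y,\mu_+)=\frac{\psi(x)-\psi(y)}{1-\theta}\le\frac1{1-\theta}\left(\frac1{6k^2}+\frac{\theta\sqrt m}{2k}+\theta^2m\right).$$

Using $\frac1{1-\theta}\le1+\frac{\theta k\sqrt m}{1-\theta}$ in the first term, we get $n\le n_0$. ∎

The number $n_0$ is smaller than the bound $\frac{22\theta}{(1-\theta)^2}\left(\theta k^2m+\frac52k\sqrt m\right)+\frac{22}3$ of [9, Theorem 3.3].

Thus the LBA stops after at most $\lceil L/\theta\rceil\,n_0$ Newton iterations in all. The rounding is tacit in [9]; it is needed because one outer iteration is performed however small $L$ is. When $L\ge1$, our constants absorb it. Indeed, then $\lceil L/\theta\rceil\le(1+\theta)L/\theta$, and $1+\theta\le\min\{2,\frac1{1-\theta}\}$, so the total is at most

$$\left(\frac{22}{(1-\theta)^2}\left(\theta k^2m+\frac23k\sqrt m\right)+\frac{22}{3\theta}\right)\ln\frac{4m\mu_0}{\epsilon}.$$

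This is the total bound of [9], with $\frac23$ in place of $\frac52$. For $L\ge1$, fixed $\nu>0$, and $\theta$ bounded away from $1$, it gives:

- $O(k^2mL)$ Newton iterations for constant $\theta$;
- $O(k^2\sqrt m\,L)$ Newton iterations for $\theta=\nu/\sqrt m$;
- $O(k\sqrt m\,L)$ Newton iterations for $\theta=\nu/(k\sqrt m)$.

The proof of the main result is complete. We add the short-step theorem, in the form stated in [9, Theorem 3.5]: the unit Newton step is taken first, and then $\mu$ is reduced. Here too, a comparison of function values replaces quadratic convergence.

**3.3. Theorem.** *Let $\theta=\frac1{30k\sqrt m}$ and $\mu_+=(1-\theta)\mu$. If $x$ is $\mu$-centered, then $x_+=\exp_xN(x,\mu)$ belongs to $F^0$ and is $\mu_+$-centered.*

**Proof.** By Lemma 1.2, $x_+\in F^0$. Put $u=k\lambda(x,\mu)\le\frac13$ and $v=k\lambda(x_+,\mu)$. Let $y$ be the result of a damped step from $x_+$, still for the parameter $\mu$, and join $x$ to $y=\gamma(T)$ by a normalized geodesic. Applying Lemma 1.2 to the two steps, and integrating (3) along $\gamma$, we obtain

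$$u^2-\omega(-u)+\omega(v)\le k^2\big(\phi(x,\mu)-\phi(y,\mu)\big)\le ukT-\omega(kT)\le\omega(-u).$$

The last inequality holds because the maximum over $T\ge0$ occurs at $kT=\frac u{1-u}$. Hence

$$\omega(v)\le2\omega(-u)-u^2=2\sum_{j\ge3}\frac{u^j}j\le2\ln\frac32-\frac79<0.034<\omega\left(\frac27\right),$$

so $v<\frac27$. Now $H(x_+,\mu_+)\ge H(x_+,\mu)$, since $-f_0$ is convex, and $(1-\theta)\,d\phi(\cdot,\mu_+)=d\phi(\cdot,\mu)-\theta\,db$. Together with (1) and $\theta\le\frac1{30}$, these give the usual estimate for a change of parameter (compare [9, Lemma 3.4]):

$$k\lambda(x_+,\mu_+)\le\frac{v+\theta k\sqrt m}{1-\theta}\le\frac{30}{29}\left(\frac27+\frac1{30}\right)=\frac{67}{203}<\frac13.\qquad∎$$

Start from a $\mu_0$-centered point and alternate unit Newton steps with these reductions of $\mu$. By the proof of Theorem 3.1, a point with $z_*-f_0(x)\le\epsilon$ is reached in at most $\lceil30k\sqrt m\,L\rceil$ steps.
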